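# When Does the Topology of Information Force Total Variation Convergence of Priors? Additive Noise and Discrete Random Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix an observation channel and ask what convergence in Hellwig's topology of information requires of a sequence of priors, when the limiting prior has an almost everywhere positive density. For independent additive noise in $\mathbb R^d$, it forces total variation convergence if and only if the noise law has an atom and a convolution power that is not singular. For a discrete random rotation of a sphere, it does so if and only if an associated group has a spectral gap. For an explicit noise with three values on $S^2$, weak-* convergence of the priors and convergence of the minimum mean square error already force total variation convergence. For additive noise we also determine when weak-* convergence suffices, when setwise convergence suffices, and when finitely supported priors are dense.

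## 1. Introduction

Let a state $X$ have prior $\mu$, and let a decision maker observe $Y=X+Z$, where the noise $Z$ is independent of $X$ and has a fixed law $\sigma$. We say that priors $\mu_n$ *converge in information* to $\mu$ if the laws of $(Y,X)$ converge in the topology of information of Hellwig (1996). This means that the joint law of the observation and the posterior converges in the weak-* topology.

Barbie and Gupta (2014) proved that this topology preserves conditional independence in the limit. They also gave conditions under which weak-* or setwise convergence implies convergence in information. How far can such conditions be relaxed? Total variation convergence always suffices, so the worst possible answer is that nothing weaker does. In the discussion leading to their Open Problem 1, Barbie and Gupta raise the possibility that, under some conditions, convergence in information implies convergence in total variation. When that happens, a prior with a density cannot be approximated by discrete or singular priors, however they are chosen.

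Call a prior *positive* if it has an almost everywhere positive density. Call it *rigid* if every sequence converging to it in information converges in total variation. No assumption is made on the approximating priors. Our main results are as follows.

1. For additive noise in $\mathbb R^d$, a positive prior is rigid if and only if $\sigma$ has an atom and some convolution power of $\sigma$ is not singular. For every other $\sigma$, no prior is rigid (Theorem 4.5).
2. If $X$ lies on a sphere and $Y=ZX$ for a discrete random rotation $Z$, a positive prior is rigid if and only if the group generated by the quotients of the values of $Z$ has a spectral gap (Theorem 4.6). Three values can suffice, and two cannot.

For example, Gaussian noise induces the weak-* topology on priors. If the same noise is absent with any probability in $(0,1)$, then convergence in information to a positive prior is the same as total variation convergence.

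We also classify additive noise at the weak end. Suppose that $\sigma$ is not a point mass. At a positive prior, weak-* convergence suffices exactly when $\sigma$ is absolutely continuous, and setwise convergence suffices exactly when the Fourier transform of $\sigma$ vanishes at infinity. Finitely supported priors are dense exactly when $\sigma$ obeys a zero–one law for some countable group of translations.

### 1.1. Previous Work

Backhoff-Veraguas et al. (2020) identified Hellwig's topology, in finite discrete time, with the coarsest topology that makes optimal stopping values continuous. Lemma 2.1 below is a version of their two-period result. It follows from their work that total variation convergence implies convergence in information. Cheridito and Eckstein (2023) and Lauritzen (2024) showed that total variation limits preserve conditional independence.

For a fixed channel, Wu and Verdú (2012) proved weak-* continuity of the minimum mean square error in the prior, for additive noise with finite variance and a bounded continuous density. Kara and Yüksel (2019) proved continuity of optimal costs under total variation convergence of priors, and under weak-* convergence when the channel is continuous in total variation. The sufficiency part of Theorem 6.1 is essentially theirs. Hogeboom-Burr and Yüksel (2021) treat teams and games.

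The closest precursor of our main results is Theorem 2.7 of Kara and Yüksel (2019). For a channel that reports either the state or a uniform random number, they exhibit one setwise convergent sequence of priors whose optimal costs have the wrong limit. Rigidity is a statement about every sequence that fails to converge in total variation. We know of no earlier characterization of it.

Several of our tools are classical. We use the averaging argument behind the amenability of abelian groups, and the level-set argument behind Cheeger's inequality. The relation between spectral gap and almost invariant densities goes back to Rosenblatt (1981) and Schmidt (1981). The spectral gap in our explicit example comes from Bourgain and Gamburd (2008). The zero–one property in Section 5 is the one underlying the purity law of Jessen and Wintner (1935); see also Brown and Moran (1973).

### 1.2. Outline of the Paper

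Section 2 collects preliminaries, and Section 3 introduces the model. Section 4 contains the two rigidity theorems and the example with three rotations. Section 5 concerns finitely supported priors, and Section 6 concerns weak-* and setwise convergence. Section 7 concludes. The technical lemmas are proved in the appendices.

### 1.3. Notation

For a Polish space $\mathbf A$, we write $\wp(\mathbf A)$ for its Borel probability measures, and $\wp_w(\mathbf A)$ when they carry the weak-* topology. Superscripts denote marginals. The bounded continuous functions form $C_b$, and the compactly supported ones form $C_c$.

For a signed measure $\nu$, the total variation norm is $\|\nu\|$. We write $\nu(f)=\int f\,d\nu$, and $f\nu$ for the measure with density $f$ with respect to $\nu$. We identify $L^1(\sigma)$ with the finite signed measures $\tau\ll\sigma$. We say that $\nu_n\to0$ *locally* if $|\nu_n|(K)\to0$ for every compact $K$.

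When a group $G$ acts on a space, $z\nu$ is the image of $\nu$ under $z\in G$, and $\theta*\nu=\int z\nu\,\theta(dz)$. If $\theta$ is supported in a compact set $L$, then
$$|\theta*\nu|(K)\le\|\theta\|\,|\nu|(L^{-1}K).\tag{1}$$
On $\mathbb R^d$ we put $\hat\theta(t)=\int e^{-it\cdot z}\theta(dz)$.

## 2. Preliminaries

Let $\mathbf A,\mathbf B,\mathbf C$ be Polish spaces. For $\pi\in\wp(\mathbf A\times\mathbf B)$, let $\psi(\pi)\in\wp_w(\mathbf A\times\wp_w(\mathbf B))$ be the law of $(a,\pi(\cdot|a))$. The topology of information is the coarsest one that makes $\psi$ continuous, and the resulting space is $\wp_I(\mathbf A\times\mathbf B)$. We use three facts from Barbie and Gupta (2014).

- The topology is separable, metrizable and finer than the weak-* topology (their Lemma 5.1 and Corollary 4.6).
- For $u\in C_b(\mathbf A\times\mathbf B)$, the map $(a,\zeta)\mapsto\int u(a,b)\zeta(db)$ is bounded and continuous (their Lemma 4.3).
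- Suppose that $\pi_n\to\pi$ in $\wp_I(\mathbf A\times\mathbf B)$, that $\nu_n\to\nu$ in $\wp_w(\mathbf A\times\mathbf C)$, and that $\pi_n^{\mathbf A}=\nu_n^{\mathbf A}$. Then $\pi_n(db|a)\nu_n(da,dc)\to\pi(db|a)\nu(da,dc)$ weak-* (their Theorem 4.5).

For bounded measurable $u$, define
$$V_u(\pi)=\|(u\pi)^{\mathbf A}\|=\int\Big|\int u(a,b)\,\pi(db|a)\Big|\,\pi^{\mathbf A}(da).$$

**Lemma 2.1.** *Let $\pi_n\to\pi$ in $\wp_w(\mathbf A\times\mathbf B)$. Then $\{\psi(\pi_n)\}$ is relatively compact. Each limit point $\Lambda(da,d\zeta)$ has first marginal $\pi^{\mathbf A}$ and satisfies $\mathbb E_\Lambda[\zeta(g)\mid a]=\pi(g|a)$ for $g\in C_b(\mathbf B)$. Moreover, the following are equivalent:*

1. *$\pi_n\to\pi$ in $\wp_I(\mathbf A\times\mathbf B)$.*
2. *$V_u(\pi_n)\to V_u(\pi)$ for every $u\in C_b(\mathbf A\times\mathbf B)$.*
3. *$V_u(\pi_n)\to V_u(\pi)$ for every $u(a,b)=g(b)-h(a)$ with $g,h\in C_b$.*

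*Proof.* See Appendix A. ∎

Since $|V_u(\pi)-V_u(\pi')|\le\|u\|_\infty\|\pi-\pi'\|$, total variation convergence implies convergence in the topology of information.

### 2.1. Spectral Gap

Give $S^{d-1}$ its uniform probability measure. A countable group $\Gamma\subset SO(d)$ has a *spectral gap* if there are a finite set $S\subset\Gamma$ and $\kappa>0$ such that
$$\sum_{s\in S}\|f\circ s-f\|_2^2\ge\kappa\operatorname{Var}(f)\qquad\text{for all real }f\in L^2(S^{d-1}).\tag{2}$$
We need the next theorem only for the explicit example.

**Theorem 2.2** (Bourgain and Gamburd, 2008; Benoist and de Saxcé, 2016). *A dense subgroup of $SO(3)$ generated by finitely many matrices with algebraic entries has a spectral gap.*

The cited results give the gap for left translations on $L^2$ of the group. Applying it to the functions $g\mapsto f(gx_0)$ gives (2).

## 3. The Topology of Information on Priors

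### 3.1. Motivation

**Example 1.** Let $R_1$ and $R_2$ be the rotations of $\mathbb R^3$ through $\pi/4$ about the first and second coordinate axes. Let $X\in S^2$, let $Z$ be independent of $X$ and uniform on $\{I,R_1,R_2\}$, and let $Y=ZX$.

If the prior has density $r$, the posterior given $Y=y$ sits on $y$, $R_1^{-1}y$ and $R_2^{-1}y$, with weights proportional to the values of $r$ at these points. Posteriors therefore compare the prior pointwise with two rotated copies of itself. We show in Section 4.3 that, for a positive limiting prior, these comparisons detect every failure of total variation convergence along a weak-* convergent sequence. □

### 3.2. Rigid Priors

We work in two settings.

- **(T)** $\mathbf B=G=\mathbb R^d$ with $zx=x+z$. Here $\lambda$ is Lebesgue measure and $\sigma\in\wp(G)$ is arbitrary.
- **(R)** $\mathbf B=S^{d-1}$ and $G=SO(d)$ with $d\ge2$. Here $\lambda$ is the uniform probability measure and $\sigma\in\wp(G)$ is purely atomic.

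Absolute continuity and singularity on $\mathbf B$ refer to $\lambda$. For a prior $\mu\in\wp(\mathbf B)$, let $J\mu$ be the law of $(Y,X)$, where $(X,Z)$ has law $\mu\otimes\sigma$ and $Y=ZX$.

**Definition 1.** The space $\wp_\sigma(\mathbf B)$ is the set of priors with the topology induced by the injection $J$ into $\wp_I(\mathbf B\times\mathbf B)$. We write $\mu_n\to_I\mu$ for convergence in this space. A prior $\mu$ is *positive* if $\mu=p\lambda$ with $p>0$ almost everywhere. It is *rigid* if $\mu_n\to_I\mu$ implies $\|\mu_n-\mu\|\to0$.

The space $\wp_\sigma(\mathbf B)$ is separable and metrizable. Also $\|J\mu-J\nu\|=\|\mu-\nu\|$, so total variation convergence of priors is the same as that of the joint laws. Separability prevents all priors from being rigid.

**Lemma 3.1.** *A single probability measure dominates all rigid priors. In setting (T), every rigid prior is absolutely continuous.*

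*Proof.* On the set of rigid priors, the identity map from $\wp_\sigma(\mathbf B)$ to the total variation topology is continuous. The set is therefore separable in total variation. If it is nonempty, a mixture $m$ of a countable dense subset, with positive weights, dominates it.

In setting (T), translating the prior by $t$ translates $(Y,X)$ by $(t,t)$. By Lemma 2.1, translates of a rigid prior $\mu$ are rigid. If $\lambda(N)=0$, then $\int m(N+t)\,dt=0$, so $m(N+t)=0$ for some $t$. Hence $\mu(N)=(\delta_t*\mu)(N+t)=0$. ∎

## 4. Convergence in Information and Convergence in Total Variation

We first replace convergent sequences of priors by almost invariant approximations of $\lambda$. We then decide when such approximations must converge in norm.

### 4.1. Auxiliary Results

**Lemma 4.1.** *Let $\mu_n\to\mu$ in $\wp_w(\mathbf B)$. In setting (R), assume that $\mu\ll\lambda$.*

1. *Suppose that for all $\tau\in L^1(\sigma)$ and $h\in C_b(\mathbf B)$,*
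$$\|\tau*\mu_n-h\,(\sigma*\mu_n)\|\to\|\tau*\mu-h\,(\sigma*\mu)\|.\tag{3}$$
*Then $\mu_n\to_I\mu$.*
2. *If $\mu_n\to_I\mu$, then $\|h\,(\tau*(w\mu_n))\|\to\|h\,(\tau*(w\mu))\|$ for all $\tau\in L^1(\sigma)$ and $h,w\in C_b(\mathbf B)$.*

*Proof.* See Appendix B. ∎

Let $\mathcal T$ be the set of compactly supported probability measures $\tau\ll\sigma$. It is separable in total variation.

**Definition 2.** A sequence $\{\lambda_n\}$ of nonnegative Radon measures on $\mathbf B$ is *flat* if $\lambda_n\to\lambda$ vaguely and $(\tau-\tau')*\lambda_n\to0$ locally for all $\tau,\tau'\in\mathcal T$.

Flatness does not refer to any prior. The next lemma passes in both directions between flatness and convergence in information. The density $p$ need only be measurable.

**Lemma 4.2.** *Let $\mu=p\lambda$ be a prior.*

1. *If $\{\lambda_n\}$ is flat, there are nonnegative $f_n\in C_c(\mathbf B)$ with $f_n\to p$ in $L^1(\lambda)$ such that $f_n\lambda_n$ is a prior for large $n$ and $f_n\lambda_n\to_I\mu$.*
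2. *If $\mu$ is positive and $\mu_n\to_I\mu$, there are nonnegative $w_n\in C_c(\mathbf B)$ such that $w_np\to1$ in $L^1_{\rm loc}(\lambda)$ and $\{w_n\mu_n\}$ is flat.*

**Lemma 4.3.** *Let $\rho_n\in\wp(G)$ be compactly supported, with $\|(\tau-\tau')*\rho_n\|\to0$ for all $\tau,\tau'\in\mathcal T$. Then there are finitely supported measures $\xi_n\ge0$ on $\mathbf B$ such that $\{\rho_n*\xi_n\}$ is flat.*

*Proof of Lemmas 4.2 and 4.3.* See Appendix C. ∎

**Corollary 4.4.**

1. *Let $\mu\ll\lambda$ be rigid and let $\{\lambda_n\}$ be flat. If $q_n$ is the density of the absolutely continuous part of $\lambda_n$, then $q_n\to1$ in $\mu$-measure.*
2. *If $(\lambda-\lambda_n)^+\to0$ locally for every flat sequence, then every positive prior is rigid.*

*Proof.* Write $\mu=p\lambda$. For Part 1, take $f_n$ from Lemma 4.2. Rigidity gives $\|f_nq_n-p\|_1\le\|f_n\lambda_n-\mu\|\to0$. Since also $f_n\to p$ in $L^1(\lambda)$, the claim follows.

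For Part 2, let $\mu$ be positive, let $\mu_n\to_I\mu$, and take $w_n$ from Lemma 4.2. Let $r_n$ be the density of the absolutely continuous part of $\mu_n$. Then $(1-w_nr_n)^+\to0$ and $w_np\to1$ in $L^1_{\rm loc}(\lambda)$, and hence in $\mu$-measure. Thus $(1-r_n/p)^+\to0$ in $\mu$-measure. By bounded convergence,
$$\|\mu_n-\mu\|=2\int(1-r_n/p)^+\,d\mu\to0.\qquad∎$$

### 4.2. Main Results

**Theorem 4.5.** *In setting (T), the following are equivalent:*

1. *Some prior is rigid.*
2. *Every positive prior is rigid.*
3. *$\sigma$ has an atom, and $\sigma^{*m}$ is not singular for some $m\ge1$.*

*Proof.* Clearly 2 implies 1.

*Step 1: 3 implies 2.* Let $z_0$ be an atom. Let $\tau\in\mathcal T$ be $\sigma$ conditioned on a ball so large that $\tau^{*m}$ is not singular, and put $\theta=\delta_{-z_0}*\tau$.

Let $\{\lambda_n\}$ be flat. Since $\delta_{z_0}\in\mathcal T$, we have $\theta*\lambda_n-\lambda_n\to0$ locally. By (1) and telescoping,
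$$\theta^{*k}*\lambda_n-\lambda_n\to0\quad\text{locally, for each }k.$$

Let $\alpha_k$ be the absolutely continuous part of $\theta^{*k}$. The mass of the singular part is submultiplicative under convolution, so $\|\alpha_k\|\to1$.

For a nonnegative $a\in C_c$, the densities $\int a(y-x)\lambda_n(dx)$ are locally uniformly bounded and converge pointwise to $\lambda(a)$. Approximate the density of $\alpha_k$ in $L^1$ by such functions with a common compact support, and use (1). This gives $\alpha_k*\lambda_n-\|\alpha_k\|\lambda\to0$ locally.

Since $\alpha_k\le\theta^{*k}$,
$$\lambda-\lambda_n\le(1-\|\alpha_k\|)\lambda+\big(\|\alpha_k\|\lambda-\alpha_k*\lambda_n\big)+\big(\theta^{*k}*\lambda_n-\lambda_n\big).$$
Hence $\limsup_n(\lambda-\lambda_n)^+(K)\le(1-\|\alpha_k\|)\lambda(K)$ for every compact $K$. Let $k\to\infty$ and apply Part 2 of Corollary 4.4.

For the remaining steps, let $\mu$ be rigid. By Lemma 3.1, $\mu\ll\lambda$. Fix a sequence $\{\tau_j\}$ that is dense in $\mathcal T$ in total variation.

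*Step 2: $\sigma$ has an atom.* Suppose not. By Wiener's lemma, the average of $|\hat\tau_j|^2$ over $[-R,R]^d$ tends to zero as $R\to\infty$. So there are $t_n$ with $|t_n|\ge n$ and $\sum_{j\le n}|\hat\tau_j(t_n)|^2<1/n$. By density, $\hat\tau(t_n)\to0$ for all $\tau\in\mathcal T$.

Put $\lambda_n=(1+\cos(t_n\cdot x))\lambda$. Then
$$\tau*\lambda_n=\big(1+\operatorname{Re}(\hat\tau(t_n)e^{it_n\cdot y})\big)\lambda.\tag{4}$$
By (4) and the Riemann–Lebesgue lemma, $\{\lambda_n\}$ is flat. However, $\int\cos^2(t_n\cdot x)\,d\mu\to1/2$. This contradicts Part 1 of Corollary 4.4.

*Step 3: some power of $\sigma$ is not singular.* Suppose that all powers are singular. Define
$$\rho_n=\Big(\frac1n\sum_{k=0}^{n-1}\tau_1^{*k}\Big)*\cdots*\Big(\frac1n\sum_{k=0}^{n-1}\tau_n^{*k}\Big).$$
Convolution is commutative, so $\|\tau_j*\rho_n-\rho_n\|\le2/n$ for $j\le n$. By density, Lemma 4.3 applies and yields a flat sequence $\{\rho_n*\xi_n\}$.

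The measure $\rho_n$ is singular, because $\rho_n\ll\sum_{k\ge0}2^{-k}\sigma^{*k}$. Since $\xi_n$ is finitely supported, $\rho_n*\xi_n$ is singular too. This again contradicts Part 1 of Corollary 4.4. ∎

In particular, discrete additive noise never gives rigidity. Step 3 uses commutativity, and rotations behave differently.

**Theorem 4.6.** *In setting (R), let $\Gamma$ be the group generated by all $z^{-1}z'$, where $z$ and $z'$ are atoms of $\sigma$. The following are equivalent:*

1. *Some positive prior is rigid.*
2. *Every positive prior is rigid.*
3. *$\Gamma$ has a spectral gap.*

*These statements fail whenever $\sigma$ has at most two atoms.*

*Proof.* A sequence $\lambda_n\to\lambda$ (weak-*) is flat if and only if
$$\|\gamma\lambda_n-\lambda_n\|\to0\quad\text{for all }\gamma\in\Gamma.\tag{5}$$
For necessity, take $\tau$ and $\tau'$ to be point masses. For sufficiency, fix an atom $z_0$ and apply dominated convergence to the bound
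$$\|\tau*\lambda_n-z_0\lambda_n\|\le\sum_z\tau(\{z\})\,\|z_0^{-1}z\lambda_n-\lambda_n\|.$$

*Step 1: 3 implies 2.* We show that (2) implies
$$\|\nu-\nu(\mathbf B)\lambda\|\le\frac2\kappa\sum_{s\in S}\|s\nu-\nu\|\tag{6}$$
for every finite measure $\nu\ge0$, including singular ones.

For $\nu=1_E\lambda$, the left side is $2\operatorname{Var}(1_E)$ and $\|s\nu-\nu\|=\|1_E\circ s-1_E\|_2^2$. So (6) follows from (2).

For $\nu=f\lambda$, write $f=\int_0^\infty1_{\{f>t\}}\,dt$. The left side of (6) is subadditive over the level sets, and the right side is additive. So (6) holds in this case too.

For general $\nu$, let $\nu_r$ be obtained by replacing each point with the uniform law on the cap of radius $r$ about it. This operation commutes with rotations and contracts total variation. Since $\nu_r\ll\lambda$,
$$\|\nu_r-\nu(\mathbf B)\lambda\|\le\frac2\kappa\sum_{s\in S}\|s\nu-\nu\|.$$
As $r\to0$ we have $\nu_r\to\nu$ weak-*, and lower semicontinuity of the norm gives (6).

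By (5) and (6), every flat sequence converges to $\lambda$ in total variation. Corollary 4.4 gives 2, and 2 clearly implies 1.

*Step 2: 1 implies 3.* Let $\mu$ be positive and rigid. Let $H$ be the closure of $\Gamma$, with Haar probability measure $m_H$.

The measure $\tau*m_H$ is the same for all $\tau\in\mathcal T$. So Lemma 4.3 gives a flat sequence whose terms are each carried by finitely many $H$-orbits. By Corollary 4.4, some orbit has positive $\lambda$-measure. Orbits are compact submanifolds, so this orbit is open and closed. Thus $H$ is transitive, and $\lambda$ is the only $\Gamma$-invariant probability measure.

Suppose that (2) fails for all $S$ and $\kappa$. Then there are real functions $f_n$ of variance one with $\|f_n\circ\gamma-f_n\|_2\to0$ for every $\gamma\in\Gamma$. Subtract a median and change sign if necessary, so that $\lambda(f_n>0)\le1/2$ and $\|f_n^+\|_2^2\ge1/2$.

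Put $q_n=(f_n^+)^2/\|f_n^+\|_2^2$. By the Cauchy–Schwarz inequality,
$$\|q_n\circ\gamma-q_n\|_1\le2\sqrt2\,\|f_n\circ\gamma-f_n\|_2\to0.$$
Every weak-* limit point of $\{q_n\lambda\}$ is therefore $\Gamma$-invariant and equals $\lambda$. By (5), the sequence is flat.

Each $q_n$ vanishes on at least half of the sphere. Since $\lambda\ll\mu$, the functions $q_n$ do not tend to $1$ in $\mu$-measure. This contradicts Corollary 4.4.

*Step 3: at most two atoms.* Here $\Gamma$ has a single generator $\gamma=z^{-1}z'$. Lemma 4.3, with $\rho_n=\frac1n\sum_{k=0}^{n-1}\delta_{\gamma^k}$, gives a flat sequence of finitely supported measures. By Corollary 4.4, no absolutely continuous prior is rigid. ∎

### 4.3. Revisiting Example 1

In Example 1, a single decision problem detects total variation. For a prior $\nu$, let
$$\operatorname{mmse}(\nu)=\mathbb E\,\big|X-\mathbb E[X|Y]\big|^2.$$
Let $X'$ be a draw from the posterior, conditionally independent of $X$ given $Y$, and let $\Pi(\nu)$ be the law of $(Y,X,X')$.

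**Corollary 4.7.** *In Example 1, let $\mu$ be a positive prior and let $\mu_n\to\mu$ weak-\*. The following are equivalent:*

1. *$\|\mu_n-\mu\|\to0$.*
2. *Under every weak-\* limit point of $\{\Pi(\mu_n)\}$, the variables $X$ and $X'$ are conditionally independent given $Y$.*
3. *$\operatorname{mmse}(\mu_n)\to\operatorname{mmse}(\mu)$.*

*Moreover, there are $\delta>0$ and a weak-\* neighborhood of $\mu$ in which every singular prior $\nu$ satisfies $\operatorname{mmse}(\nu)\le\operatorname{mmse}(\mu)-\delta$.*

*Proof.* A proper closed subgroup of $SO(3)$ either is polyhedral or preserves an axis. Polyhedral groups have no element of order $8$. In a group that preserves an axis, every element of order $8$ rotates about that axis. Hence $\Gamma=\langle R_1,R_2\rangle$ is dense. By Theorems 2.2 and 4.6, $\mu$ is rigid.

Write $\bar\zeta=\int x\,\zeta(dx)$. Then
$$1-\operatorname{mmse}(\nu)=\int|\bar\zeta|^2\,d\psi(J\nu)=\int x\cdot x'\,d\Pi(\nu).\tag{7}$$

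If 1 holds, then $\mu_n\to_I\mu$. Theorem 4.5 of Barbie and Gupta (2014) gives $\Pi(\mu_n)\to\Pi(\mu)$, which proves 2.

Suppose that 2 holds. Under any limit point, both $(Y,X)$ and $(Y,X')$ have law $J\mu$, so the limit point is $\Pi(\mu)$. Compactness and (7) give 3.

Now let $\Lambda$ be any limit point of $\{\psi(J\mu_n)\}$, and put $e(y)=\mathbb E_\mu[X|Y=y]$. By Lemma 2.1, $\mathbb E_\Lambda[\bar\zeta\mid y]=e(y)$. Along the corresponding subsequence, (7) gives
$$\operatorname{mmse}(\mu)-\operatorname{mmse}(\mu_n)\to\int|\bar\zeta-e(y)|^2\,d\Lambda.\tag{8}$$
If 3 holds, then $\bar\zeta=e(y)$ almost surely under $\Lambda$.

The condition $\int\min_{z\in\{I,R_1,R_2\}}|zx-y|\,\zeta(dx)=0$ defines a closed set of full measure for every $\psi(J\mu_n)$. So, under $\Lambda$, the measure $\zeta$ is carried by $\{y,R_1^{-1}y,R_2^{-1}y\}$. A set of at most three points on a sphere is affinely independent, so $y$ and $\bar\zeta$ determine $\zeta$. It follows that $\zeta=J\mu(\cdot|y)$, that is, $\Lambda=\psi(J\mu)$. Thus $\mu_n\to_I\mu$, and rigidity gives 1.

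If the last assertion failed, there would be singular priors $\nu_n\to\mu$ (weak-*) with $\operatorname{mmse}(\nu_n)>\operatorname{mmse}(\mu)-1/n$. By (8), they would satisfy 3, and hence 1. But $\|\nu_n-\mu\|=2$. ∎

Thus, in this model and at a positive prior, the conclusion of the main theorem of Barbie and Gupta cannot be obtained from any condition on the priors weaker than total variation convergence.

## 5. Topological Properties of $\wp_\sigma(\mathbb R^d)$

In Sections 5 and 6 we work in setting (T). Although $\wp_\sigma(\mathbb R^d)$ is separable, finitely supported priors need not be dense. The obstruction is that such a prior can reveal an event about the noise.

**Lemma 5.1.** *Let $\mu$ be positive, let $\mu_n\to_I\mu$, and let $0<\sigma(E)<1$. Then, for large $n$, the measures $(1_E\sigma)*\mu_n$ and $(1_{E^c}\sigma)*\mu_n$ are not mutually singular.*

*Proof.* Put $\tau=(1_E-1_{E^c})\sigma$. Both $(1_E\sigma)*\mu$ and $(1_{E^c}\sigma)*\mu$ have almost everywhere positive densities, so $\|\tau*\mu\|<1$. By Part 2 of Lemma 4.1, $\|\tau*\mu_n\|<1$ for large $n$. ∎

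Call $\sigma$ *ergodic* if there is a countable subgroup $D\subset\mathbb R^d$ such that $\sigma(E)\in\{0,1\}$ for every Borel set $E$ with $E+D=E$. Discrete laws and absolutely continuous laws are ergodic. By Kolmogorov's zero–one law, so is the law of a convergent series of independent discrete random vectors, such as the Cantor law.

**Theorem 5.2.** *The following are equivalent:*

1. *Finitely supported priors are dense in $\wp_\sigma(\mathbb R^d)$.*
2. *Some positive prior is a limit in information of finitely supported priors.*
3. *$\sigma$ is ergodic.*

*Proof.* Clearly 1 implies 2. Assume 2, and let $D$ be the group generated by the supports of the approximating priors $\mu_n$. If $E+D=E$, then $(1_E\sigma)*\mu_n$ is carried by $E$, and $(1_{E^c}\sigma)*\mu_n$ is carried by $E^c$. Lemma 5.1 gives $\sigma(E)\in\{0,1\}$, which proves 3.

Assume 3, and list $D$ as $v_1,v_2,\dots$, allowing repetitions. Put $m=\sum_{j\ge1}2^{-j}\delta_{v_j}*\sigma$, so that $\sigma\ll m$. Let $\rho_n$ be the convolution over $j\le n$ of the measures $\frac1n\sum_{k=0}^{n-1}\delta_{kv_j}$. The closed subspace
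$$W=\{\theta\in L^1(m):\|\theta*\rho_n\|\to0\}$$
contains $\delta_v*\theta-\theta$ for all $v\in D$ and $\theta\in L^1(m)$.

Let a bounded Borel function $f$ annihilate $W$. Then $f(\cdot+v)=f$ holds $m$-almost everywhere, for each $v\in D$. The set
$$E_c=\{x:f(x+v)>c\text{ for all }v\in D\}$$
is $D$-invariant and agrees with $\{f>c\}$ up to an $m$-null set. Since $m(E_c)=\sigma(E_c)\in\{0,1\}$ for every $c$, the function $f$ is constant $m$-almost everywhere.

By the Hahn–Banach theorem, $W$ contains every element of $L^1(m)$ with total mass zero. Lemmas 4.3 and 4.2 now show that every absolutely continuous prior is a limit of finitely supported priors.

It remains to approximate an arbitrary prior $\mu$ by absolutely continuous ones. Let $\beta_r$ be uniform on the ball of radius $r$ about the origin. For a finite signed measure $\theta$ and $h\in C_b$, as $r\to0$ we have $\|\theta*\beta_r\|\to\|\theta\|$ and
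$$\|h\,(\theta*\beta_r)-(h\theta)*\beta_r\|\le\iint|h(y+t)-h(y)|\,\beta_r(dt)\,|\theta|(dy)\to0.$$
Hence the priors $\mu*\beta_{1/n}$ satisfy (3), and they converge in information to $\mu$. ∎

## 6. Relation to Other Topologies on Priors

If $\sigma$ is a point mass, the observation reveals the state and $\wp_\sigma(\mathbb R^d)=\wp_w(\mathbb R^d)$. We exclude this case.

### 6.1. Relation to the Weak-* Topology

**Theorem 6.1.** *Suppose that $\sigma$ is not a point mass. If $\sigma\ll\lambda$, then $\wp_\sigma(\mathbb R^d)=\wp_w(\mathbb R^d)$. Otherwise, for every positive prior $\mu$, the empirical measures of an i.i.d. sample from $\mu$ almost surely converge to $\mu$ weak-\* but not in information.*

*Proof.* Let $\mu_n\to\mu$ weak-*. By Scheffé's lemma, $\|\tau*(\mu_n-\mu)\|\to0$ whenever $\tau$ has a probability density in $C_c$. By linearity and density, the same holds for all $\tau\in L^1(\lambda)$. This gives (3) when $\sigma\ll\lambda$.

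Otherwise, there is a Borel set $N$ with $\lambda(N)=0$ and $0<\sigma(N)<1$. By Fubini's theorem, $\sigma(N+t)=0$ for almost every $t$. So the sample $x_1,x_2,\dots$ almost surely satisfies $\sigma(N+x_i-x_j)=0$ for all $i\ne j$. Almost surely, its empirical measures $\mu_n$ also converge weak-* to $\mu$.

The set $\bigcup_i(N+x_i)$ carries $(1_N\sigma)*\mu_n$ and is null for $(1_{N^c}\sigma)*\mu_n$. By Lemma 5.1, $\mu_n$ does not converge to $\mu$ in information. ∎

### 6.2. Relation to the Topology of Setwise Convergence

**Theorem 6.2.** *Suppose that $\sigma$ is not a point mass. The following are equivalent:*

1. *Setwise convergence implies convergence in information at every absolutely continuous prior.*
2. *It does so at some positive prior.*
3. *$\hat\sigma(t)\to0$ as $|t|\to\infty$.*

*Proof.* See Appendix D. ∎

### 6.3. Discussion

The table applies the theorems at a positive prior. Here $\sigma_C$ is the Cantor law on $\mathbb R$, and $\sigma_\circ$ is the uniform law on the unit circle in $\mathbb R^2$.

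| Noise law | Weak-* suffices | Setwise suffices | Total variation is necessary | Finitely supported priors approximate |
|---|---|---|---|---|
| Gaussian | yes | yes | no | yes |
| $\sigma_\circ$ | no | yes | no | no |
| $\sigma_C$ | no | no | no | yes |
| $\frac12\delta_0+\frac12\sigma_C$ | no | no | no | no |
| $\frac12\delta_0+\frac12\sigma_\circ$ | no | no | yes | no |

The entries use some standard facts. All convolution powers of $\sigma_C$ are singular, and $\hat\sigma_C$ does not vanish at infinity. On the other hand, $\sigma_\circ*\sigma_\circ\ll\lambda$, and $\hat\sigma_\circ$ vanishes at infinity. Finally, $\sigma_\circ$ is not ergodic, because distinct translates of a circle meet in at most two points.

**Remark 6.1.** In Theorem 4.5, positivity cannot be weakened to absolute continuity. Let $\sigma$ be the equal mixture of $\delta_0$ and the uniform law on $[10,11]$. Under a prior on $[0,1]$, the observation reveals which component was used. Each $V_u$ therefore splits into a noiseless term and a term with absolutely continuous noise. By Theorem 6.1, weak-* convergence suffices among such priors, and none of them is rigid.

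Theorem 4.6 covers only purely atomic noise, which leaves the following question.

**Open Problem.** For which laws $\sigma$ on $SO(d)$ with a nonzero atomless part is the uniform prior rigid? □

## 7. Conclusion

For additive noise and for discrete random rotations, we determined when convergence in information to a positive prior requires convergence in total variation. This confirms, in two fixed-channel models, the possibility raised by Barbie and Gupta (2014). It also limits any extension of their sufficient conditions: a condition on priors that is valid for every channel must imply total variation convergence at positive priors on $\mathbb R^d$ and on $S^2$. On $S^2$, one channel with three noise values already forces this.

## Appendix A. Proof of Lemma 2.1

Given $\varepsilon>0$, choose compact sets $K_j\subset\mathbf B$, $j\ge1$, with $\sup_n\pi_n^{\mathbf B}(K_j^c)\le\varepsilon4^{-j}$. The set
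$$\{\zeta:\zeta(K_j^c)\le2^{-j}\text{ for all }j\}$$
is compact. By Markov's inequality, it contains $\pi_n(\cdot|a)$ with probability at least $1-\varepsilon$. The first marginals converge to $\pi^{\mathbf A}$, so $\{\psi(\pi_n)\}$ is tight.

A limit point $\Lambda$ satisfies $\int h(a)\zeta(g)\,d\Lambda=\int h(a)g(b)\,d\pi$ for $g,h\in C_b$. This gives the stated conditional expectation.

Statement 1 implies 2, because $V_u(\pi)$ is the integral of a bounded continuous function against $\psi(\pi)$. Statement 2 implies 3 trivially. Under 3, every limit point satisfies
$$\int|\zeta(g)-h(a)|\,d\Lambda=\int|\pi(g|a)-h(a)|\,d\pi^{\mathbf A}.$$
Let $h\to\pi(g|\cdot)$ in $L^1(\pi^{\mathbf A})$. Then $\zeta(g)=\pi(g|a)$ almost surely under $\Lambda$. A countable family of functions $g$ separates probability measures, so $\Lambda=\psi(\pi)$. This proves 1. ∎

## Appendix B. Proof of Lemma 4.1

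Let $\tilde J\nu$ be the law of $(Y,Z)$ under the prior $\nu$. Both $J\mu_n\to J\mu$ and $\tilde J\mu_n\to\tilde J\mu$ hold weak-*. We claim that one holds in the topology of information if and only if the other does.

For $v\in C_b(\mathbf B\times\mathbf B)$, put $\tilde v(y,z)=v(y,z^{-1}y)$. Then $V_v(J\nu)=V_{\tilde v}(\tilde J\nu)$. By Lemma 2.1, convergence for $\tilde J$ implies convergence for $J$. In setting (T), every $u\in C_b(\mathbf B\times G)$ has the form $\tilde v$, which gives the converse.

In setting (R), fix $u\in C_b(\mathbf B\times G)$ and $\varepsilon>0$. Choose a finite set $F$ with $\sigma(F)>1-\varepsilon$. The set
$$N=\{y:z^{-1}y=z'^{-1}y\text{ for some distinct }z,z'\in F\}$$
is closed and $\lambda$-null. Since $\sigma*\mu\ll\lambda$, there is an open set $U$ with $\overline U\cap N=\emptyset$ and $(\sigma*\mu)(U)>1-\varepsilon$. The same inequality holds for $\mu_n$ when $n$ is large.

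The map $(y,z)\mapsto(y,z^{-1}y)$ is continuous and injective on the compact set $\overline U\times F$. By Tietze's theorem, there is a continuous $v$ with $\|v\|_\infty\le\|u\|_\infty$ and $\tilde v=u$ on that set. Hence
$$|V_u(\tilde J\nu)-V_v(J\nu)|\le4\varepsilon\|u\|_\infty$$
for $\nu=\mu$, and for $\nu=\mu_n$ with $n$ large. Since $\varepsilon$ is arbitrary, the claim follows.

For $u(y,z)=g(z)-h(y)$ we have $V_u(\tilde J\nu)=\|(g\sigma)*\nu-h\,(\sigma*\nu)\|$. So Lemma 2.1 gives Part 1.

For $u(y,z)=h(y)g(z)w(z^{-1}y)$ we have $V_u(\tilde J\nu)=\|h\,((g\sigma)*(w\nu))\|$. This gives Part 2 for $\tau=g\sigma$ with $g\in C_b(G)$. The last norm is Lipschitz in $g\in L^1(\sigma)$, uniformly in $\nu$, so Part 2 follows by density. ∎

## Appendix C. Proofs of Lemmas 4.2 and 4.3

*Step 1: a test for flatness.* Choose a countable set $\Phi\subset C_c(\mathbf B)$ that determines vague convergence and contains, for each compact $K$, a function that is at least $1_K$. Choose a countable set $\mathcal T_0\subset\mathcal T$ such that each $\tau\in\mathcal T$ is a total variation limit of members of $\mathcal T_0$ supported in a common compact set.

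Let $e_1(\nu),e_2(\nu),\dots$ list the quantities
$$|\nu(\phi)-\lambda(\phi)|\quad\text{and}\quad\|\phi\,((\tau-\tau')*\nu)\|,\qquad\phi\in\Phi,\ \tau,\tau'\in\mathcal T_0.$$
Put $\Delta(\nu)=\sum_j2^{-j}\min\{1,e_j(\nu)\}$. A vaguely convergent sequence is bounded on compact sets. So, by (1), a sequence $\{\lambda_n\}$ is flat if and only if $\Delta(\lambda_n)\to0$.

*Step 2: Part 1 of Lemma 4.2.* Suppose first that $p\in C_c$. Put $p_z(y)=p(z^{-1}y)$ and $\tau*p=\int p_z\,\tau(dz)$. Fix $\tau_0\in\mathcal T$ and let $\eta_n=\tau_0*\lambda_n$, so that $\eta_n\to\lambda$ vaguely. We claim that
$$\|\tau*(p\lambda_n)-(\tau*p)\,\eta_n\|\to0\tag{9}$$
for every compactly supported $\tau\in L^1(\sigma)$.

By linearity, assume that $\tau\in\mathcal T$. Let $L$ be its support and let $K=L\cdot\operatorname{supp}p$. The map $z\mapsto p_z$ is continuous in the supremum norm. Given $\varepsilon>0$, we can therefore partition $L$ and write $\tau$ as a finite convex combination of measures $\tau_i\in\mathcal T$ supported in $L$, with $\|p_z-\tau_i*p\|_\infty\le\varepsilon$ for $\tau_i$-almost every $z$.

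Since $z(p\lambda_n)=p_z\,(z\lambda_n)$,
$$\|\tau_i*(p\lambda_n)-(\tau_i*p)(\tau_i*\lambda_n)\|\le\varepsilon\lambda_n(L^{-1}K).$$
By flatness, replacing $\tau_i*\lambda_n$ with $\eta_n$ costs $o(1)$. Taking the convex combination and letting $\varepsilon\to0$ proves (9).

For compactly supported $\tau,\tau'\in L^1(\sigma)$ and $h\in C_b$, (9) gives
$$\|\tau*(p\lambda_n)-h\,(\tau'*(p\lambda_n))\|=\int|\tau*p-h\,(\tau'*p)|\,d\eta_n+o(1).$$
The integrand belongs to $C_c$, so the right side tends to $\|\tau*\mu-h\,(\tau'*\mu)\|$. These norms are Lipschitz in $(\tau,\tau')$, uniformly in $n$. The convergence therefore extends to all $\tau,\tau'\in L^1(\sigma)$, including $\tau'=\sigma$. The priors $p\lambda_n/\lambda_n(p)$ converge weak-* to $\mu$, so by Lemma 4.1 they converge in information.

For general $p$, choose probability densities $p^{(k)}\in C_c$ with $p^{(k)}\to p$ in $L^1(\lambda)$. Then $p^{(k)}\lambda\to_I\mu$. Since $\wp_\sigma(\mathbf B)$ is metrizable, the functions $f_n=p^{(k(n))}/\lambda_n(p^{(k(n))})$ have the required properties when $k(n)\to\infty$ slowly enough.

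*Step 3: Part 2 of Lemma 4.2.* Let $K_k$ be the closed ball of radius $k$ about the origin in setting (T), and the whole sphere in setting (R). The function $1_{K_k}/p$ belongs to $L^1(\mu)$. So there is a nonnegative $w^{(k)}\in C_c$ with
$$\|w^{(k)}p-1_{K_k}\|_{L^1(\lambda)}<1/k.$$
Then $w^{(k)}\mu-\lambda\to0$ locally, and hence $\Delta(w^{(k)}\mu)\to0$.

For fixed $k$, weak-* convergence and Part 2 of Lemma 4.1 give $\Delta(w^{(k)}\mu_n)\to\Delta(w^{(k)}\mu)$. Take $w_n=w^{(k(n))}$ with $k(n)\to\infty$ slowly enough.

*Step 4: Lemma 4.3.* Choose finitely supported measures $\xi^{(k)}\ge0$ that converge vaguely to $\lambda$. For fixed $n$, we have $\rho_n*\xi^{(k)}\to\lambda$ vaguely. With $\theta_n=(\tau-\tau')*\rho_n$,
$$\|\phi\,(\theta_n*\xi^{(k)})\|\le\int|\phi|\,d\big(|\theta_n|*\xi^{(k)}\big)\xrightarrow[k\to\infty]{}\|\theta_n\|\,\lambda(|\phi|).$$
Thus $\lim_n\limsup_k\Delta(\rho_n*\xi^{(k)})=0$. Take $\xi_n=\xi^{(k(n))}$ with $k(n)$ large enough. ∎

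## Appendix D. Proof of Theorem 6.2

We use a classical fact. If $\hat\theta$ vanishes at infinity, then so does $\widehat{f\theta}$ for every $f\in L^1(|\theta|)$. This is clear for trigonometric polynomials, which are dense in $L^1(|\theta|)$. It is also clear that 1 implies 2.

*Step 1: 3 implies 1.* Let $\mu_n\to\mu=p\lambda$ setwise. A single $\lambda$-null set carries all the singular parts of the $\mu_n$, so their masses tend to zero. The densities $r_n$ of the absolutely continuous parts converge to $p$ weakly in $L^1(\lambda)$.

Fix $\varepsilon>0$. By the Dunford–Pettis theorem, there are a compact set $K$ and a constant $M$ such that the functions
$$f_n=(r_n-p)\,1_{K\cap\{|r_n-p|\le M\}}$$
satisfy $\|r_n-p-f_n\|_1\le\varepsilon$ for all $n$. Every subsequence has a further subsequence along which $f_n\to f$ weakly in $L^2(K)$. Necessarily $\|f\|_1\le\varepsilon$.

Let $\tau\in L^1(\sigma)$ have compact support. Along this subsequence, the Fourier transforms of $f_n-f$ are bounded in $L^2$ and in $L^\infty$, and they tend to zero pointwise. Since $\hat\tau$ vanishes at infinity, Plancherel's theorem gives $\tau*(f_n-f)\to0$ in $L^2$. These functions have a common compact support, so they also tend to zero in $L^1$.

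Therefore $\limsup_n\|\tau*(\mu_n-\mu)\|\le2\varepsilon\|\tau\|$. Letting $\varepsilon\to0$ and using density, we get $\|\tau*(\mu_n-\mu)\|\to0$ for all $\tau\in L^1(\sigma)$. This proves (3).

*Step 2: 2 implies 3.* Let $\mu$ be the positive prior in 2, and let $|t_n|\to\infty$. By the Riemann–Lebesgue lemma, the priors $\mu_n=c_n(1+\cos(t_n\cdot x))\mu$ converge setwise to $\mu$, and the normalizing constants $c_n$ tend to $1$. Thus $\mu_n\to_I\mu$.

The flat sequence $\{w_n\mu_n\}$ from Lemma 4.2 differs from $\{(1+\cos(t_n\cdot x))\lambda\}$ by measures that tend to zero locally. By (1), the latter sequence is flat too.

For $\tau,\tau'\in\mathcal T$, put $a_n=\hat\tau(t_n)-\hat\tau'(t_n)$. By (4), the uniformly bounded functions $\operatorname{Re}(a_ne^{it_n\cdot y})$ tend to zero in $L^1([0,1]^d)$. Their squared $L^2$ norms equal $|a_n|^2/2+o(1)$, so $a_n\to0$.

The sequence $\{t_n\}$ was arbitrary, so $\hat\tau-\hat\tau'$ vanishes at infinity. By density, this holds for all probability measures $\tau,\tau'\ll\sigma$.

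Choose $E$ with $0<\sigma(E)<1$, and put $\theta=\sigma(\cdot|E)-\sigma(\cdot|E^c)$. Then $\hat\theta$ vanishes at infinity, and $\sigma=f\theta$ for a bounded function $f$. The classical fact above gives 3. ∎
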